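# Probabilistic Bisimulations of Interval MDPs with Few Actions and Large Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation can shrink an interval MDP before PCTL model checking, but the known exact algorithm for the cooperative setting is exponential in the branching $f$. We remove this dependence for models with few actions. Suppose each state has at most $b$ different actions, and the interval bounds of each action have a common denominator at most $D$. We compute cooperative bisimilarity in time $(D+1)^{2b(b+1)}$ times a polynomial, whatever the branching. We also show that the two competitive bisimulations, previously claimed to coincide, differ. The one for parameter synthesis is coarser and still preserves PCTL under both competitive semantics. It is coNP-complete, and we compute it in time $f^{\min(b,f)}$ times a polynomial. Under the Exponential Time Hypothesis, the exponent $b^2$ in the first bound and the exponents $b$ and $f$ in the second are optimal up to constant factors. With bounds written in binary, cooperative bisimilarity is coNP-complete already for two actions.

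## 1 Introduction

An interval Markov decision process (IMDP) specifies each transition probability only up to an interval. In every step, *Scheduler* picks an action and *Nature* picks a distribution within the intervals of that action. Applications assign these choices different roles:

1. In verification, the two agents cooperate against the specification.
2. In control synthesis, Scheduler pursues the specification against Nature.
3. In parameter synthesis, Nature pursues it against Scheduler.

Hashemi, Hatefi and Krčál [8] defined a bisimulation for each reading, written $\sim_{(\forall)}$, $\sim_{(\exists\sigma\forall)}$ and $\sim_{(\exists\pi\forall)}$, and stated that the last two coincide. Their main theorem gives a cooperative algorithm with running time $2^{O(f)}|\mathfrak M|^{O(1)}$ and a competitive one with running time $2^{O(f^2b)}|\mathfrak M|^{O(1)}$. Here $|\mathfrak M|$ is the size of the model, $f$ bounds the number of successors of an action, and $b$ bounds the number of different actions of a state. The cooperative problem was later shown to be coNP-complete [9], and the competitive algorithm was improved to polynomial time [10].

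**Our contribution.** We advance both halves of that theorem.

For the cooperative setting, we give an algorithm whose exponential factor does not involve $f$. Let $D$ bound the common denominator of the interval bounds of each action. The algorithm runs in polynomial time when $b$ is fixed and $D$ is polynomially bounded. It is also fixed-parameter tractable in $b$ and the number of decimal digits of the bounds. Neither restriction can be dropped unless P = NP.

For the competitive setting, we show that the coincidence theorem [8, Theorem 4] is false. The relation $\sim_{(\exists\pi\forall)}$ preserves PCTL under both competitive semantics, yet its quotient can be arbitrarily smaller than that of $\sim_{(\exists\sigma\forall)}$. We show that it is coNP-complete, so the polynomial bound of [10] does not extend to it unless P = NP. Our algorithm for it is polynomial as soon as *either* $b$ or $f$ is fixed, with no restriction on $D$.

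We also prove matching lower bounds under the Exponential Time Hypothesis (ETH). The table omits factors polynomial in $|\mathfrak M|$.

| Relation | Earlier algorithms | This paper | Excluded under ETH |
|---|---|---|---|
| $\sim_{(\forall)}$ | $2^{O(f)}$ | $(D+1)^{2b(b+1)}$ | $D^{o(b^2)}$ |
| $\sim_{(\exists\pi\forall)}$ | compute a finer relation | $f^{\min(b,f)}$ | $f^{o(b)}$ and $f^{o(f)}$ |

**Example 1.1.** A dispatcher has two modes, each of which sends a job to one of $N$ servers. Suppose the probabilities lie in intervals such as $[\frac1{2N},\frac2N]$, with endpoints that are multiples of $\frac1{2N}$. One action can then have exponentially many extremal distributions, and the algorithm of [8] lists them all. Since $b=2$ and $D\le 2N$, our algorithm takes polynomial time.

**Example 1.2.** Let $\ell$ and $r$ be absorbing states with different labels. For rational $p\in[\frac14,\frac34]$, let $s_p$ carry a third label and have three actions:

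| Action | Probability of $\ell$ | Probability of $r$ |
|---|---|---|
| $a_1$ | $[0,\frac14]$ | $[\frac34,1]$ |
| $a_2$ | $[\frac34,1]$ | $[0,\frac14]$ |
| $a_3$ | $[p,p]$ | $[1-p,1-p]$ |

Once Nature has resolved $a_1$ and $a_2$, Scheduler can imitate $a_3$ by mixing them. But no mixture fixed in advance imitates $a_3$ for all choices of Nature. The two competitive bisimulations therefore treat the states $s_p$ differently.

**Related work.** The closest papers are [8], [9] and [10]. Besides coNP-completeness, [9] reports polynomial time under a side condition. A polynomial-time approximation of cooperative bisimilarity, based on robust optimisation, appears in [7]. We know of no earlier exact bound in terms of $b$ and $D$. Containment of a polytope given by inequalities in one given by its corners is coNP-complete in general [5].

De Alfaro, Majumdar, Raman and Stoelinga [1] distinguished *a posteriori* game bisimulations, which match distributions, from *a priori* ones, which match expectations. They showed that the two differ for concurrent games. Our Proposition 2 identifies $\sim_{(\exists\pi\forall)}$ as the a priori notion for IMDPs, and Example 1.2 is an instance of their phenomenon.

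Our algorithms build on greedy optimisation over interval polytopes [4, 6] and on the classical dynamic programme for Subset Sum. The competitive lower bounds use a standard grouping technique, as in [12, 13].

**Structure of the paper.** Section 2 fixes notation. Section 3 characterises the bisimulations and separates the competitive ones. Section 4 presents the algorithms, and Section 5 proves the lower bounds.

## 2 Preliminaries

We write $\Delta(X)$ for the distributions on a finite set $X$, $\mathbf 1_T$ for the indicator vector of $T$, $x(T)=\sum_{i\in T}x_i$, and $y^+=\max(y,0)$. We use the standard facts on linear programming in [15].

### 2.1 Interval Markov Decision Processes

An IMDP $\mathfrak M=(S,A,AP,L,I)$ has finite sets of states, actions and atomic propositions, and a labelling $L:S\to2^{AP}$. Each $I(s,a,s')$ is a closed subinterval of $[0,1]$ with rational endpoints. The set $\mathcal E^{s,a}$ of distributions $\mu$ with $\mu(s')\in I(s,a,s')$ for all $s'$ must be non-empty.

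A *scheduler* $\sigma$ maps finite state sequences to $\Delta(A)$. A *nature* $\pi$ maps a sequence ending in $s$ and an action $a$ to an element of $\mathcal E^{s,a}$. Together they induce a probability measure $\Pr_s^{\sigma,\pi}$ on paths.

The size $|\mathfrak M|$ refers to adjacency lists with numbers in binary. Our parameters are
$$b=\max_s|\{I(s,a,\cdot):a\in A\}|,\qquad f=\max_{s,a}|\{s':I(s,a,s')\ne[0,0]\}|,$$
and the least $D$ such that, for each $(s,a)$ separately, the endpoints of $I(s,a,\cdot)$ have a common denominator at most $D$.

An *interval polytope* on $X$ is a non-empty set $P=\{x\in\Delta(X):l\le x\le u\}$, where $l,u\in[0,1]^X$. Its *support function* is $h_P(c)=\max_{x\in P}c\cdot x$.

For an equivalence $R$ on $S$, let $\mathcal E^{s,a}_R$ be the image of $\mathcal E^{s,a}$ in $\Delta(S/R)$. This is the interval polytope obtained by summing the bounds over each class and capping upper bounds at $1$. The operation increases neither the support nor the denominator. We identify $\mathbb R^{S/R}$ with the vectors in $\mathbb R^S$ that are constant on classes, and put
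$$H_s^{\max}(c)=\max_a h_{\mathcal E^{s,a}}(c),\qquad H_s^{\min}(c)=\min_a h_{\mathcal E^{s,a}}(c).$$

### 2.2 Probabilistic Computation Tree Logic (PCTL)

State formulas $\varphi$ are Boolean combinations of atomic propositions and formulas $\mathsf P_{\bowtie p}(\psi)$, with $\bowtie\,\in\{<,\le,\ge,>\}$. A path formula $\psi$ is $\mathsf X\varphi$, $\varphi_1\mathsf U^{\le k}\varphi_2$ or $\varphi_1\mathsf U\varphi_2$, with the usual meaning.

The relations $\models_{(\forall)}$, $\models_{(\exists\sigma\forall)}$ and $\models_{(\exists\pi\forall)}$ interpret $\mathsf P_{\bowtie p}(\psi)$ at $s$ as $\Pr_s^{\sigma,\pi}[\psi]\bowtie p$. They use the quantifier prefixes $\forall\sigma\forall\pi$, $\exists\sigma\forall\pi$ and $\exists\pi\forall\sigma$, respectively.

## 3 Probabilistic Bisimulations for Interval Markov Decision Processes

Throughout this section, $R$ is an equivalence that relates only equally labelled states. For $(s,t)\in R$ we write $P_a=\mathcal E_R^{s,a}$ and $Q_a=\mathcal E_R^{t,a}$. The definitions below are Definitions 3–5 of [8], expressed through these polytopes. Two states are *bisimilar* if some bisimulation of the respective kind relates them.

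### 3.1 Cooperative resolution of non-determinism

**Definition 1.** $R$ is a *$(\forall)$-bisimulation* if $\operatorname{conv}\bigcup_aP_a=\operatorname{conv}\bigcup_aQ_a$ for all $(s,t)\in R$.

Such relations preserve $\models_{(\forall)}$ [8, Theorem 1].

**Proposition 1.** *$R$ is a $(\forall)$-bisimulation if and only if $H^{\max}_s=H^{\max}_t$ on $\mathbb R^{S/R}$ for all $(s,t)\in R$.*

*Proof.* These are the support functions of the two convex hulls, and a compact convex set is determined by its support function. ∎

### 3.2 Competitive resolution of non-determinism

**Definition 2.** $R$ is an *$(\exists\sigma\forall)$-bisimulation* if for all $(s,t)\in R$ and $\rho\in\Delta(A)$ there is $\rho'\in\Delta(A)$ with
$$\sum_a\rho'(a)Q_a\subseteq\sum_a\rho(a)P_a,$$
where the sums are Minkowski sums.

**Definition 3.** $R$ is an *$(\exists\pi\forall)$-bisimulation* if for all $(s,t)\in R$ and $(\mu_a)\in\prod_aP_a$ there is $(\nu_a)\in\prod_aQ_a$ with $\operatorname{conv}\{\nu_a:a\in A\}\subseteq\operatorname{conv}\{\mu_a:a\in A\}$.

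**Proposition 2.** *$R$ is an $(\exists\pi\forall)$-bisimulation if and only if $H^{\min}_s=H^{\min}_t$ on $\mathbb R^{S/R}$ for all $(s,t)\in R$.*

*Proof.* The condition for $(s,t)$ says that, for every choice $(\mu_a)$, the hull of the $\mu_a$ meets every $Q_{a'}$. By strict separation, it fails exactly when there are $(\mu_a)$, $a'$ and $c$ with $\min_a c\cdot\mu_a>h_{Q_{a'}}(c)$. The $\mu_a$ are chosen independently, so this means that $H_s^{\min}(c)>H_t^{\min}(c)$ for some $c$. The claim follows because $R$ is symmetric. ∎

**Theorem 1.** *We have $\sim_{(\exists\sigma\forall)}\ \subseteq\ \sim_{(\exists\pi\forall)}$, and the latter relation preserves all PCTL formulas under both $\models_{(\exists\sigma\forall)}$ and $\models_{(\exists\pi\forall)}$. For every $n\ge1$ there is an IMDP with $b=3$ and $f=2$ in which the first relation has $n+2$ classes and the second has three.*

*Proof.* *Inclusion.* Apply Definition 2 with $\rho$ concentrated on $a$. It gives
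$$h_{P_a}(c)\ge\sum_{a'}\rho'(a')h_{Q_{a'}}(c)\ge H_t^{\min}(c).$$
Minimise over $a$, and use symmetry and Proposition 2.

*Preservation.* Fix an $(\exists\pi\forall)$-bisimulation and one of the two semantics. We show by structural induction that each formula defines a union of classes. Only $\mathsf P_{\bowtie p}(\psi)$ needs an argument.

View $\mathfrak M$ as a finite turn-based stochastic game in which Nature picks a corner of $\mathcal E^{s,a}$. Other feasible distributions are mixtures of corners. For reachability objectives in such games, both players have optimal memoryless strategies, and the value is the limit of the step-bounded values [2, 3]. For step-bounded objectives, backward induction gives optimal strategies that depend only on the position and the step. All these strategies are schedulers and natures in our sense.

Let $v^+$ and $v^-$ be the values of $\psi$ when Scheduler maximises and minimises, respectively, with Nature opposing. Under $\models_{(\exists\sigma\forall)}$, the formula holds at $s$ exactly when $v^+(s)\bowtie p$ if $\bowtie\,\in\{\ge,>\}$, and exactly when $v^-(s)\bowtie p$ otherwise. Under $\models_{(\exists\pi\forall)}$, the two values exchange roles.

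The one-step operators for $v^-$ and $v^+$ are $c\mapsto(H_s^{\min}(c))_s$ and $c\mapsto(-H_s^{\min}(-c))_s$. By Proposition 2, both preserve constancy on classes. So does fixing the value to $1$ or $0$ on the states that decide an until formula, by the induction hypothesis. Limits preserve it as well. Hence $v^+$ and $v^-$ are constant on classes.

*Separation.* Take Example 1.2 with $n$ different values of $p$. Answer a choice $(\mu_1,\mu_2,\mu_3)$ at $s_p$ by the same $\mu_1,\mu_2$ at $s_q$. Both hulls equal the segment from $\mu_1$ to $\mu_2$. Thus all the $s_p$ are $(\exists\pi\forall)$-bisimilar.

Now apply Definition 2 at $s_p$ with $\rho$ concentrated on $a_3$. The answering Minkowski sum at $s_q$ must be a single point. It therefore gives no weight to $a_1$ or $a_2$, which forces $q=p$. ∎

The criterion of strictly minimal polytopes in [8, Proposition 2] also separates the states $s_p$, so it does not compute $\sim_{(\exists\pi\forall)}$. Its proof exchanges the two quantifiers discussed in Example 1.2.

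## 4 Algorithms

Both algorithms search for a vector $c$ that distinguishes two states. Support functions are easy to evaluate once the order of the entries of $c$ is known.

**Example 4.1.** Let $P$ have the intervals $[0.1,0.5]$, $[0.2,0.4]$ and $[0.2,0.6]$, and let $c=(3,1,0)=2\cdot\mathbf 1_{\{1\}}+\mathbf 1_{\{1,2\}}$. The largest feasible probabilities of $\{1\}$ and $\{1,2\}$ are $0.5$ and $0.8$. The distribution $(0.5,0.3,0.2)$ attains both, so $h_P(c)=2\cdot0.5+0.8$.

We will show that a distinguishing vector needs only $b$ such nested sets. In the competitive case, it needs only $b$ non-zero entries on the support of one action.

**Theorem 2 (main theorem).** *For every IMDP $\mathfrak M$:*

1. *Each of $\sim_{(\forall)}$ and $\sim_{(\exists\pi\forall)}$ can be computed in time $(D+1)^{2b(b+1)}\,|\mathfrak M|^{O(1)}$.*
2. *$\sim_{(\exists\pi\forall)}$ can be computed in time $f^{\min(b,f)}\,|\mathfrak M|^{O(1)}$.*

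*The degrees of the polynomials are absolute constants.*

As in [8], we use partition refinement. Let $H$ stand for $H^{\max}$ or $H^{\min}$. Start with $R$ being equality of labels, and repeatedly replace $R$ by
$$\{(s,t)\in R: H_s=H_t\text{ on }\mathbb R^{S/R}\}.$$
A bisimulation contained in $R$ remains so, since vectors constant on the classes of $R$ are constant on its classes too. After at most $|S|$ rounds the relation is stable. By Propositions 1 and 2, it is then the largest bisimulation.

It remains to decide whether $H_s(c)>H_t(c)$ for some $c\in\mathbb R^X$, where $X=S/R$. In the cooperative case we try each polytope $P$ of $s$ against the polytopes $Q_j$ of $t$ and solve
$$h_P(c)>h_{Q_j}(c)\qquad(j=1,\dots,m).\tag{1}$$
In the competitive case we try each polytope $Q$ of $t$ against the polytopes $P_j$ of $s$ and solve
$$h_{P_j}(c)>h_Q(c)\qquad(j=1,\dots,m).\tag{2}$$
In both cases $m\le b$, and at most $b|S|^3$ systems arise in total.

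For an interval polytope $P$ with bounds $l,u$, put
$$g_P(T)=\min\{1,\ u(T),\ 1-l(X\setminus T)\}.$$

**Lemma 1** (greedy rule, cf. [4, 6]). *If $T_1\subseteq\dots\subseteq T_r\subseteq X$, $\alpha_i\ge0$ and $\gamma\in\mathbb R$, then*
$$h_P\Big(\gamma\mathbf 1+\sum_i\alpha_i\mathbf 1_{T_i}\Big)=\gamma+\sum_i\alpha_i\,g_P(T_i).$$

*Proof.* Every $x\in P$ has $x(T)\le g_P(T)$. Order $X$ so that all the $T_i$ are initial segments. Start from $x=l$ and raise the coordinates towards $u$ in this order until their sum is $1$. For each initial segment $T$, either $x=u$ on $T$ or $x=l$ outside $T$. Hence $x(T_i)=g_P(T_i)$ for all $i$ simultaneously. ∎

In particular, all support functions are linear on the cone of vectors sorted according to a fixed order of $X$. Solving (1) or (2) within one such cone is a linear programme.

### 4.1 Cooperative resolution of non-determinism

The following proposition covers both (1) and (2).

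**Proposition 3.** *If a system $h_{P_j}(c)>h_{Q_j}(c)$, $j=1,\dots,m$, of interval polytopes is solvable, then it has a solution $\sum_{i=1}^m\alpha_i\mathbf 1_{T_i}$ with $T_1\subseteq\dots\subseteq T_m$ and $\alpha_i\ge0$.*

*Proof.* Write a solution as $\gamma\mathbf 1+\sum_i\alpha_i\mathbf 1_{T_i}$, using its upper level sets. Let $d(T)=(g_{P_j}(T)-g_{Q_j}(T))_j\in\mathbb R^m$. By Lemma 1, the vector $\sum_i\alpha_id(T_i)$ has only positive entries.

By Carathéodory's theorem for cones, this vector is a non-negative combination of at most $m$ of the $d(T_i)$. The corresponding sets still form a chain, so Lemma 1 turns the combination into a solution. Repeat a set if there are fewer than $m$. ∎

There are exponentially many chains, but we need little information about each. Describe a chain by giving every element of $X$ a level in $\{1,\dots,m+1\}$, where $T_i$ consists of the elements of level at most $i$. Given levels on a subset $Y\subseteq X$, their *profile* lists the two numbers
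$$\min\{1,u(T_i\cap Y)\}\qquad\text{and}\qquad l(Y\setminus T_i)$$
for each $i\le m$ and for the bounds $l,u$ of each polytope in the system. The test proceeds as follows.

1. Start with $Y=\emptyset$ and the zero profile.
2. Add the elements $y\in X$ one at a time. Extend every stored profile by every level $\lambda$ for $y$, and discard duplicates. Level $\lambda$ adds $u_y$ to the first number for $i\ge\lambda$, capped at $1$, and adds $l_y$ to the second for $i<\lambda$.
3. Each final profile determines $d(T_1),\dots,d(T_m)$. Accept if, for some final profile, the linear system $\alpha\ge0$, $\sum_i\alpha_id(T_i)\ge\mathbf 1$ is feasible.

By induction on $Y$, step 2 produces exactly the profiles of all level assignments. Lemma 1 and Proposition 3 then show that the test is correct.

**Complexity.** Systems (1) and (2) involve at most $b+1$ polytopes, so a profile has at most $2b(b+1)$ entries. Every entry lies in $[0,1]$, because $l(X)\le1$. It is also a multiple of $1/D'$, where $D'\le D$ is the denominator of its polytope. At most $(D+1)^{2b(b+1)}$ profiles are therefore stored at each stage, and each costs polynomial time. This proves Theorem 2(1).

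### 4.2 Competitive resolution of non-determinism

In system (2) the right-hand side is shared. Let $l,u$ be the bounds of $Q$ and $F=\{i:u_i>0\}$, so that $|F|\le f$.

Adding a large multiple of $\mathbf 1_{X\setminus F}$ to $c$ satisfies every inequality with $g_{P_j}(X\setminus F)>0$. It changes neither side of the other inequalities. We may thus delete the former, and accept if nothing is left. The remaining polytopes are all supported on $F$, so we assume $X=F$.

**Proposition 4.** *If (2) is solvable, then it has a solution with at most $m$ non-zero entries.*

*Proof.* Take a solution $c$ and points $\mu_j\in P_j$ with $c\cdot\mu_j=h_{P_j}(c)$. The hull of the $\mu_j$ misses $Q$. It consists of distributions, so it also misses the box $\prod_{i\in F}[l_i,u_i]$. Hence the convex sets
$$K_i=\Big\{\rho\in\Delta(\{1,\dots,m\}):\ l_i\le\sum_j\rho_j\mu_j(i)\le u_i\Big\},\qquad i\in F,$$
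have empty intersection.

These sets lie in an affine space of dimension $m-1$. By Helly's theorem, there is $J\subseteq F$ with $|J|\le m$ and $\bigcap_{i\in J}K_i=\emptyset$. The projection of the hull to $\mathbb R^J$ therefore misses $\prod_{i\in J}[l_i,u_i]$, which contains the projection of $Q$. Strict separation gives a vector $c'$ supported on $J$ with $h_{P_j}(c')\ge c'\cdot\mu_j>h_Q(c')$ for all $j$. ∎

**Complexity.** Let $r=\min(b,|F|)$. Enumerate all sequences $i_1,\dots,i_r$ of distinct elements of $F$ and all $p\in\{0,\dots,r\}$. Order $F$ by listing $i_1,\dots,i_p$, then the elements outside the sequence in any order, and finally $i_{p+1},\dots,i_r$.

Every vector with at most $r$ non-zero entries is sorted decreasingly by one of these orders. By Proposition 4, it suffices to solve one linear programme per order. There are at most $(r+1)f^r$ of them, which proves Theorem 2(2).

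## 5 Lower Bounds

ETH asserts that, for some $\varepsilon>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\varepsilon n})$.

**Theorem 3.** *Deciding $\sim_{(\exists\pi\forall)}$ is coNP-complete, and deciding $\sim_{(\forall)}$ is coNP-complete already for $b=2$. Under ETH, there are constants $\delta>0$ and $b_0$ such that:*

1. *For each fixed $b\ge b_0$, no algorithm decides $\sim_{(\forall)}$ in time $D^{\delta b^2}|\mathfrak M|^{O(1)}$ on IMDPs with at most $b$ different actions per state.*
2. *For each fixed $b\ge b_0$, no algorithm decides $\sim_{(\exists\pi\forall)}$ in time $O(|\mathfrak M|^{\delta b})$ on these IMDPs.*
3. *No algorithm decides $\sim_{(\exists\pi\forall)}$ on all IMDPs in time $f^{\delta f}|\mathfrak M|^{O(1)}$.*

For $b=1$ we have $H^{\max}=H^{\min}$, so Theorem 2(2) computes $\sim_{(\forall)}$ in polynomial time. The threshold $b=2$ is thus exact.

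*Membership in coNP.* If $R$ is not stable, some vector $c$ witnesses this, and it can be chosen of polynomial size because it solves a linear programme. Splitting the classes by the value $H_s(c)$ never separates bisimilar states. A sequence of fewer than $|S|$ such vectors therefore certifies non-bisimilarity.

*Source problems.* An instance of 1-in-3-SAT consists of $n$ clauses $\lambda_1+\lambda_2+\lambda_3=1$, where each literal $\lambda_i$ is $x$ or $1-x$ for a Boolean variable $x$. The sparsification lemma [11] and standard linear-size reductions [14] give the following consequence of ETH. For some $\varepsilon>0$, this problem has no $2^{\varepsilon n}n^{O(1)}$ algorithm, even if each variable occurs at most a constant number $\kappa$ of times.

The same holds, with a smaller $\varepsilon$, for Subset Sum with $n$ weights of $O(n)$ bits. To see this, add the clauses with multipliers $3^i$ and complement the variables whose coefficients are negative. Here and below we use that $\sum_i B^ir_i=0$, for integers with $|r_i|<B$, forces all $r_i=0$.

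For Subset Sum we write $w_1,\dots,w_n$ for the positive weights, $w$ for their total, and $\tau$ for the target. We assume $0<\tau<w$.

All our models have absorbing states with distinct labels, and two further states $s,t$ that share a new label and move only to the absorbing states. Bisimilarity of $s$ and $t$ is then the one-step condition of Proposition 1 or 2. We repeat actions where necessary so that all states have the same action set.

### 5.1 Encoding systems of inequalities

Take real variables $c_1,\dots,c_N$ and put $c_0=0$. A *pivot function* has the form
$$\Phi(c)=\sum_{i=1}^Na_ic_i+\sum_{i=1}^Nd_i(c_i-c_p)^+,$$
with one pivot $p\in\{0,\dots,N\}$, integers $a_i$, and integers $d_i\ge0$ that vanish at the pivot. Its *weight* is $\sum_i(|a_i|+d_i)$. Terms $(c_p-c_i)^+$ and $|c_i-c_p|$ can be expressed in this form.

A system $\Phi_j\ge\Psi_j$ of pivot functions is *cooperative* if all $\Phi_j$ equal one function $\Phi$. It is *competitive* if all $\Psi_j$ equal one function $\Psi$. A homogeneous integer linear inequality $\ell\ge0$ can be added to either kind, as $\Phi\ge\Phi-\ell$ or $\Psi+\ell\ge\Psi$.

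**Lemma 2.** *Consider a cooperative or competitive system of $m$ inequalities in $N$ variables, with weights at most $W\ge1$ and a distinguished variable $e$. In time polynomial in $N$, $m$ and $\log W$, one can construct an IMDP in which $s$ and $t$ are not bisimilar exactly when the system has a solution with $e=1$. Bisimilarity means $\sim_{(\forall)}$ or $\sim_{(\exists\pi\forall)}$, respectively. One can ensure either*

*(i) $b\le2m+2$ and $D=O((N+m)mW)$, or*

*(ii) $f\le N+2$.*

*Proof.* *Making the inequalities strict.* Let $\theta_j=\Phi_j-\Psi_j$ and $\Gamma=2mW$. Add a variable $z$ and consider
$$\Phi_j+z>\Psi_j\quad(j\le m),\qquad z>0,\qquad e>\Gamma^mz.\tag{3}$$
A solution of the original system with $e=1$ gives a solution of (3).

Conversely, suppose that the original system has no solution with $e=1$, and hence, by homogeneity, none with $e>0$. Suppose that $(c,z)$ solves (3). Sort the indices $0,\dots,N$ by the values of $c$. All $\theta_j$ are linear on the cone of vectors sorted in this way. This cone is generated by vectors $v_1,\dots,v_N$, each with entries all in $\{0,1\}$ or all in $\{0,-1\}$. Thus each $\theta_j(v_i)$ is an integer of absolute value at most $2W$.

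Farkas' lemma gives $y\in\mathbb R^m_{\ge0}$ with
$$e(v_i)+\sum_jy_j\theta_j(v_i)\le0\qquad\text{for all }i.$$
Choose $y$ to be a corner of the polyhedron defined by these conditions. Cramer's rule yields $\sum_jy_j\le m\cdot m!\,(2W)^m\le\Gamma^m$. Therefore
$$e(c)\le-\sum_jy_j\theta_j(c)\le\Gamma^mz,$$
which contradicts (3).

For (ii) we use (3) as it stands. For (i) we replace its last inequality by $z_{i-1}>\Gamma z_i$ for $i=1,\dots,m$, where $z_0=e$, $z_m=z$, and the other $z_i$ are new. This gives $2m+1$ inequalities in $N+m$ variables, with weights $O(mW)$. In both cases, we write the linear inequalities so that the system keeps its common left or right side.

*From functions to actions.* Let the strict system have $N'$ variables and weights at most $W'$. For a pivot function $\Phi$, put $a_0=-\sum_{i\ge1}a_i$ and $d_0=0$. Let $Z\subseteq\mathbb R^{\{0,\dots,N'\}}$ be given by
$$\sum_ix_i=0,\qquad a_i\le x_i\le a_i+d_i\ \ (i\ne p),\qquad a_p-\sum_id_i\le x_p\le a_p.$$
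Its points are $a+\sum_{i\ne p}\xi_i(\mathbf 1_{\{i\}}-\mathbf 1_{\{p\}})$ with $0\le\xi_i\le d_i$. Hence $h_Z(c)=\Phi(c-c_0\mathbf 1)$ for every $c\in\mathbb R^{\{0,\dots,N'\}}$.

All bounds of $Z$ have absolute value at most $W'$. So
$$P_\Phi=\frac{W'\mathbf 1+Z}{(N'+1)W'}$$
is an interval polytope with denominator $(N'+1)W'$. Moreover, $h_{P_\Phi}(c)>h_{P_\Psi}(c)$ holds exactly when $\Phi>\Psi$ at $c-c_0\mathbf 1$.

Take absorbing states $0,\dots,N'$. In the cooperative case, give $t$ the polytopes of the right sides, and give $s$ these together with that of the common left side. Then $H_s^{\max}\ne H_t^{\max}$ exactly when the strict system is solvable. In the competitive case, give $t$ the polytopes of the left sides, and give $s$ these together with that of the common right side. The same conclusion holds for $H^{\min}$. The parameter bounds follow from the construction. ∎

### 5.2 Cooperative resolution of non-determinism

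**Hardness for two actions.** Given a Subset Sum instance, let $P$ have the bounds $x_0\in[0,1]$ and $x_i\in[0,w_i/w]$ for $i=1,\dots,n$. Obtain $Q_1$ and $Q_2$ from $P$ by imposing, respectively,
$$x_0\le1-\frac{\tau+1}{w}\qquad\text{and}\qquad x_0\ge1-\frac{\tau-1}{w}.$$
Both are non-empty. Give $s$ the action $P$, and give $t$ the actions $Q_1,Q_2$.

Since $Q_1\cup Q_2\subseteq P$, the states are bisimilar exactly when every corner of $P$ lies in $Q_1\cup Q_2$. The corners correspond to the subsets $T\subseteq\{1,\dots,n\}$ and have $x_0=1-\sum_{i\in T}w_i/w$. So $s\sim_{(\forall)}t$ exactly when no subset has weight $\tau$.

**Proof of Theorem 3(1).** Fix $k\ge2$. Constants in $O_k(\cdot)$ may depend on $k$. We encode a 1-in-3-SAT instance with $n$ clauses by $O(k)$ inequalities whose coefficients have only $O(n/k^2)+O_k(1)$ bits.

*Step 1: balanced groups.* Divide the variables into groups $0,\dots,k-1$, each accounting for at most $3n/k+\kappa$ occurrences. This is achieved by always adding the next variable to a currently lightest group.

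The *type* of a clause is the triple of groups of its variables. Distribute the clauses of each type as evenly as possible among groups $k,\dots,2k-1$. For $i<k\le i'$, let $O_{i,i'}$ be the set of occurrences of variables of group $i$ in clauses of group $i'$. Then
$$|O_{i,i'}|\le\Lambda:=\lceil3n/k^2\rceil+\kappa+3k^2.$$
Indeed, rounding adds at most one clause per type, and the index $i$ appears $3k^2$ times among all types.

*Step 2: pairwise comparisons.* Give each clause two new bits $y,y'$, which belong to its group. Call $y$, $y'$ and $1-y-y'$ the *guesses* for its three literals. The instance is satisfiable exactly when all bits, old and new, can be set so that every literal equals its guess.

Number the elements of $O_{i,i'}$ from $0$. Let $U_{i,i'}$ be the sum of their literals with multipliers $1,3,3^2,\dots$, and let $V_{i,i'}$ be the corresponding sum of guesses. A literal and its guess differ by at most $2$. Our condition is therefore
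$$U_{i,i'}=V_{i,i'}\qquad(0\le i<k\le i'<2k).\tag{4}$$
Here $U_{i,i'}$ is affine in the bits of group $i$, and $V_{i,i'}$ is affine in the bits of group $i'$. We have $0\le U_{i,i'}<3^\Lambda$ and $|V_{i,i'}|<3^\Lambda$.

*Step 3: from $k^2$ equations to $O(k)$.* For $j=1,\dots,2k-1$, define
$$\widehat U_j(\xi)=\sum_iU_{i,i+j}\,\xi^i,\qquad\widehat V_j(\xi)=\sum_iV_{i,i+j}\,\xi^{i+j},$$
summing over those $i$ with $0\le i<k\le i+j<2k$. The difference $\xi^j\widehat U_j(\xi)-\widehat V_j(\xi)$ is $\xi^k$ times a polynomial of degree less than $k$. So (4) holds exactly when this difference vanishes for all $j$ and all $\xi=1,\dots,k$.

For each $\xi\in\{1,\dots,k\}$, create a new *relay group*. For each $j$, it contains the binary digits of an integer $Y_{j,\xi}\ge0$. Use the least number of digits that can represent $k^k3^\Lambda$. Since $0\le\widehat U_j(\xi)\le k^k3^\Lambda$, condition (4) is equivalent to the existence of relay bits with
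$$\widehat U_j(\xi)-Y_{j,\xi}=0,\qquad\widehat V_j(\xi)-\xi^jY_{j,\xi}=0\qquad\text{for all }j,\xi.\tag{5}$$

For any setting of the bits, the left sides in (5) are integers of absolute value less than $B=4k^{3k}3^\Lambda$. Put
$$\beta_\xi=B^{\xi-1},\qquad\alpha_i=\sum_{\xi=1}^k\xi^i\beta_\xi\quad(0\le i<2k).$$
Summing (5) over $\xi$ with multipliers $\beta_\xi$ thus gives the equivalent system
$$\sum_i\alpha_iU_{i,i+j}=\sum_\xi\beta_\xi Y_{j,\xi},\qquad\sum_i\alpha_{i+j}V_{i,i+j}=\sum_\xi\beta_\xi\,\xi^jY_{j,\xi},\tag{6}$$
which has $4k-2$ equations.

Call $\alpha_i$ the *scale* of group $i$, and $\beta_\xi$ the scale of relay group $\xi$. In (6), every bit is multiplied only by the scale of its own group and by an integer of size $O_k(3^\Lambda)$.

*Step 4: a cooperative system.* For each of the $3k$ groups $G$, introduce real variables $\gamma_G$ and $\bar\gamma_G$. The variable $\gamma_G$ stands for the scale, and we keep calling it $\alpha_i$ or $\beta_\xi$. Impose the $6k$ linear equations
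$$\beta_1=e,\qquad\beta_{\xi+1}=B\beta_\xi,\qquad\alpha_i=\sum_\xi\xi^i\beta_\xi,\qquad\bar\gamma_G=-\gamma_G.$$
For $e=1$, these force the intended positive scales.

For each bit $x$ of $G$, introduce a real variable $c_x$, intended to equal $(2x-1)\gamma_G$. Double the equations (6) and replace $2\gamma_Gx$ by $c_x+\gamma_G$. They become homogeneous linear equations with integer coefficients of size $O_k(3^\Lambda)$.

It remains to force $c_x=\pm\gamma_G$. Use the common left side
$$\Phi=\sum_G\sum_{x\in G}(|c_x|-\gamma_G),$$
and impose for every $G$ the inequalities
$$\Phi\ge(6k+1)\sum_{x\in G}(c_x-\gamma_G)^+,\qquad\Phi\ge(6k+1)\sum_{x\in G}(\bar\gamma_G-c_x)^+.\tag{7}$$
All these are pivot functions, with pivots $0$, $\gamma_G$ and $\bar\gamma_G$.

Let $E=\sum_G\sum_{x\in G}(|c_x|-\gamma_G)^+$, so that $\Phi\le E$. Adding the $6k$ inequalities (7) gives
$$(6k+1)E\le6k\Phi\le6kE.$$
Hence $E=0$ and $\Phi=0$, which means $|c_x|=\gamma_G$ for every bit. Conversely, all such values satisfy (7). The system therefore has a solution with $e=1$ exactly when the instance is satisfiable.

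*Step 5: parameters.* There are fewer than $10k$ linear equations, and so at most $26k$ inequalities in total. There are $O_k(n)$ variables, and the weights are $O_k(n\,3^\Lambda)$. Lemma 2(i) yields a model of size polynomial in $n$, with at most $54k$ actions and
$$D=O_k\big(n^2\,3^{3n/k^2}\big).$$
Given $b\ge108$, take $k=\lfloor b/54\rfloor$, so that $b\le108k$. An algorithm as in Theorem 3(1) would solve the instance in time $3^{3\cdot108^2\delta n}\,n^{O(1)}$. This contradicts ETH when $\delta$ is a sufficiently small constant, chosen independently of $b$. ∎

### 5.3 Competitive resolution of non-determinism

**Proof of Theorem 3(2) and of coNP-hardness.** Divide the items of a Subset Sum instance into $k$ groups of size at most $\lceil n/k\rceil$. Introduce a variable $x_{i,T}$ for each subset $T$ of group $i$, and let $w(T)$ be the weight of $T$. With the common right side $\Psi=\sum_{i,T}(-x_{i,T})^+$, impose
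$$0\ge\Psi,\qquad\sum_{i,T}(x_{i,T}-e)^+-ke\ge\Psi,$$
together with the linear equations
$$\sum_Tx_{i,T}=2e\quad(i=1,\dots,k),\qquad\sum_{i,T}w(T)\,x_{i,T}=2\tau e.$$

Let $e=1$. The first inequality makes all variables non-negative. Each group then satisfies $\sum_T(x_{i,T}-1)^+\le1$, with equality exactly when one of its variables equals $2$ and the others vanish. The second inequality forces equality in every group. Solutions thus correspond to subsets of weight $\tau$.

The system has $2k+4$ inequalities. Lemma 2(i) gives a model with at most $4k+10$ actions and size $2^{O(n/k)}n^{O(1)}$. For $k=n$, this is a polynomial-time reduction and proves coNP-hardness. For fixed $b\ge28$, take $k=\lfloor(b-10)/4\rfloor\ge b/8$. Running time $O(|\mathfrak M|^{\delta b})$ would then solve Subset Sum in time $2^{O(\delta n)}n^{O(1)}$, where the constant in $O(\delta n)$ is absolute. This contradicts ETH for small $\delta$. ∎

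**Proof of Theorem 3(3).** Assume $n\ge4$. Padding with zero weights, divide the items into $k=O(n/\log n)$ groups of size $\lfloor\frac12\log_2n\rfloor$. Each group $i$ has $r\le\sqrt n$ subset sums $\sigma_{i,1},\dots,\sigma_{i,r}$, listed with repetitions. Put
$$B=w+2,\qquad a_{i,p}=pB+\sigma_{i,p},\qquad d_p=(p+1)B-1.$$
Then $a_{i,p}<d_p<a_{i,p+1}$ for all $i$ and all $p<r$.

Use the variables $e,y_1,\dots,y_k,q_1,\dots,q_{r-1}$ and the common right side $0$. Impose $q_p=d_pe$ and $a_{i,1}e\le y_i\le a_{i,r}e$. For each $i$ and $p<r$, let $\eta=d_p-a_{i,p}$ and $\eta'=a_{i,p+1}-d_p$, and impose
$$\eta\,(y_i-q_p)^++\eta'\,(q_p-y_i)^+-\eta\eta'e\ge0.$$
The left side is a pivot function with pivot $q_p$. For $e=1$, this inequality excludes precisely the open interval $(a_{i,p},a_{i,p+1})$. Hence $y_i$ ranges over $\{a_{i,1},\dots,a_{i,r}\}$.

Finally, add the equation $\sum_iy_i=(JB+\tau)e$. The target and all subset sums lie in $[0,B)$. So the Subset Sum instance is solvable exactly when the system has a solution with $e=1$ for some $J\in\{k,\dots,kr\}$.

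Lemma 2(ii) produces polynomially many models of polynomial size, each with $f\le k+r+2=O(n/\log n)$. Running time $f^{\delta f}|\mathfrak M|^{O(1)}$ would solve Subset Sum in time $2^{O(\delta n)}n^{O(1)}$. This again contradicts ETH for small $\delta$. ∎

## 6 Conclusion

Large branching does not by itself make bisimulation of IMDPs intractable. With a fixed number of actions, the cooperative quotient is computable in pseudo-polynomial time, and the coarser competitive quotient in polynomial time. Under ETH, the dependence of the exponents on $b$ is quadratic and linear, respectively, and neither can be improved by more than a constant factor.

Our bounds are worst-case results, and we have not evaluated the algorithms experimentally. It remains to determine the best exponents for small values of $b$, and to measure how much more $\sim_{(\exists\pi\forall)}$ reduces practical models than $\sim_{(\exists\sigma\forall)}$ does.
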